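\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\cV}{\mathcal V}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}

\title{\bf A Short Proof of the Risk Rates for Linear Regression
with Verified Synthetic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

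\begin{document}
\maketitle

\begin{abstract}
\noindent
A model can learn from its own outputs when a verifier discards the
inaccurate ones. For Gaussian linear regression, Sheen and Zhou determined
the order of the prediction risk after one round of such training, in four
parameter regimes and for both full and partial fine-tuning. We give a short,
self-contained proof of their theorem. The estimator is linearized once,
around the population regression of an accepted sample. Two pointwise
inequalities for a truncated normal variable then control the conditional
mean and variance of the linear term, for every verification threshold and
noise level. The only concentration inequality we import is the scalar
Bernstein inequality. We recover the upper and lower bounds, for each of the
two variance components and conditionally on the realized covariates, under
a slightly weaker sample condition and with a smaller remainder.

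\medskip\noindent
\textbf{Keywords:} Synthetic data, Verification, Least squares, Sample
selection, Prediction risk.
\end{abstract}

\section{Introduction}

Retraining a model on responses that it generated adds noise and leaves its
errors in place. A verifier changes this, because each decision to accept or
reject a response carries information about the truth. It also complicates
the analysis. The accepted sample has a random size, its covariates have a
distorted distribution, and its noise is no longer centered.

\citet{SZ} quantify these effects in a linear model. A least squares
estimator is pre-trained on $n$ observations in dimension $d$. It labels $m$
new covariates, with added Gaussian noise of scale $\sigma$, and a verifier
keeps the labels that lie within $\delta$ of the true regression value. Then
$s$ coordinates are refitted and the other $k=d-s$ are frozen. Their main
theorem can be summarized as follows.

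\begin{theorem}[Informal Rate of Sheen and Zhou]
Let $p=\delta/\sqrt{\sigma^2+\delta^2+d/n}$ and
$\kappa=(\delta^2+k/n)/(\sigma^2+\delta^2+k/n)$. If $n\ge Cd$ and $mp$ is
large enough, then for most realizations of the covariates the excess risk
is of order
\[
\underbrace{\frac{s\kappa^2}{n}}_{\text{inherited error}}
+\underbrace{\frac{s\sigma^2\kappa\,g}{mp}}_{\text{sampling variance}},
\]
where $g$ is an explicit factor that equals one for $k\ge3$.
\end{theorem}

The formal version consists of eight theorems and four corollaries, and its
proof uses about forty auxiliary statements
\citep[Appendices~A--J]{SZ}. Much of the difficulty comes from the definition
of the risk. It averages over the noise with the covariates held fixed, so
both bounds have to hold outside a set of covariates of polynomially small
probability. We keep this definition and prove all twelve statements from
Bernstein's inequality, five lemmas, and one proposition.

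\subsection{Contributions}

The rates are due to Sheen and Zhou. Our proof is simpler in three respects.

\begin{itemize}
\item \textbf{One linearization.}
The original proof expands the estimator around the conditional expectation
of the accepted Gram matrix given the covariates. That matrix is random and
must in turn be compared with its population value. This calls for leverage
bounds, matrix and vector Bernstein inequalities, mean estimates in two
norms, and a recentering of the conditional covariance. We expand directly
around the population value. The linear term is then a sum of independent
vectors, and these steps disappear.

\item \textbf{Two pointwise inequalities.}
Inequality~\eqref{eq:mean} bounds the conditional mean of the regression
residual. It covers full and partial fine-tuning together, and it replaces a
Taylor expansion and separate arguments for small and large $\delta/\sigma$.
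Inequality~\eqref{eq:variance} bounds the conditional variance from below.
With a small-ball estimate, it replaces the exact fourth moment calculation.

\item \textbf{One statement for all regimes.}
Theorem~\ref{thm:main} assumes no ordering of $\delta$, $\sigma$, and
$\sqrt{d/n}$, and a single use of Markov's inequality handles its exceptional
events. As by-products, $(\log m)^{7/2}$ becomes $(\log m)^3$ in the sample
condition, the remainder decreases, and $d$ need not be polynomial in $m$.
\end{itemize}

\subsection{Related Work}

\textbf{Verified synthetic data.}
Training on unfiltered generated data can cause model collapse
\citep{Shumailov}, and \citet{Feng} show that verification can prevent it.
\citet{Yi} analyze verified retraining in linear regression with a fixed
orthogonal design, where filtering acts as a contraction toward the center
of the verifier. Our inequality~\eqref{eq:mean} rests on the same
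one-dimensional effect.

The closest work is \citet{SZ}, which contains the only earlier proof of the
theorem that we know. Besides the model and the risk decomposition, we take
several ideas from it: the residual $W$ and its variance, the subgaussian
bound for accepted linear forms and its use with a net, the uniform bound on
the conditional acceptance probability, conditioning on the acceptance
indicators under full fine-tuning, and the passage to fixed covariates by
Markov's inequality. The two estimates that we merge in~\eqref{eq:variance}
also appear there, one for $\delta\le\sigma$ and one for $\delta>\sigma$.
We do not invoke any result of that paper.

\textbf{Regression after selection.}
The second moments of a Gaussian vector after selection on one linear form
are given by the formula of \citet{Pearson} and \citet{Lawley}.
\citet{Goldberger} showed that selection on the response multiplies all
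regression slopes by a common factor. Lemma~\ref{lem:regression} is a
calculation of this classical kind.

\textbf{Random design least squares.}
Expanding least squares around the best linear predictor is standard for
misspecified models \citep{White,HKZ,KBB}. Small-ball estimates are a
standard way to bound quadratic quantities from below; see \citet{Mourtada}.

\subsection{Organization}
Section~\ref{sec:setting} describes the model, Section~\ref{sec:main} states
the results, and Section~\ref{sec:sketch} outlines the argument.
Section~\ref{sec:conclusion} concludes. The complete proofs are in the
appendices.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, and
$\|Z\|_{L^q}=(\E\|Z\|^q)^{1/q}$. The positive constants $c,C$ may change
from line to line and depend only on the constants
$c_\lambda,C_\lambda,C_G,c_1$ introduced below. We write $a\lesssim b$ for
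$a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Our
$\sigma,x_i,\varepsilon_i,X$ carry tildes in \citet{SZ}.

\section{Problem Setting}\label{sec:setting}

\subsection{Pre-Training Data}

Let $Y_\pre=X_\pre\beta^*+\varepsilon_\pre$, where
$X_\pre\in\R^{n\times d}$ has independent $\mathcal N(0,\Sigma)$ rows and
$\varepsilon_\pre\sim\mathcal N(0,I_n)$ is independent of $X_\pre$. The least
squares estimator $\hat\beta^\pre$ has error
\[
\Delta:=\beta^*-\hat\beta^\pre,\qquad
\Delta\mid X_\pre\sim\mathcal N\bigl(0,(X_\pre^\top X_\pre)^{-1}\bigr).
\]
In the downstream task, a covariate $x$ has law $\mathcal N(0,\Sigma_1)$, and
its response has conditional mean $x^\top\beta^*$ and conditional variance
$\sigma_1^2$.

\begin{assumption}[Covariance regularity]\label{ass}
All eigenvalues of $\Sigma$ and $\Sigma_1$ lie in a fixed interval
$[c_\lambda,C_\lambda]\subset(0,\infty)$.
\end{assumption}

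\subsection{Verified Synthetic Data}

Fix $\sigma,\delta\in(0,\infty)$. For $1\le i\le m$, draw
$x_i\sim\mathcal N(0,\Sigma_1)$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$,
independently of each other and of the pre-training data. Let $X$ have rows
$x_i^\top$. The synthetic response, its error, and its acceptance indicator
are
\[
y_i=x_i^\top\hat\beta^\pre+\varepsilon_i,\qquad
\xi_i=y_i-x_i^\top\beta^*=\varepsilon_i-x_i^\top\Delta,\qquad
\I_i=\mathbf 1\{|\xi_i|\le\delta\}.
\]

\subsection{Post-Training Estimator and Prediction Risk}

Fix an active set $S\subseteq\{1,\dots,d\}$ of size $s\ge1$, with complement
$-S$ of size $k=d-s$. Fine-tuning is \emph{full} if $k=0$ and \emph{partial}
otherwise. For a fixed $C_G\ge2$, let
\[
\Omega_\post=\Bigl\{\lambda_{\min}\Bigl(\frac1m\sum_{i=1}^m
\I_ix_{i,S}x_{i,S}^\top\Bigr)\ge m^{-C_G}\Bigr\}.
\]
On $\Omega_\post$, the estimator $\hat\beta$ minimizes
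$\sum_i\I_i(y_i-x_i^\top\beta)^2$ subject to
$\beta_{-S}=\hat\beta^\pre_{-S}$. Otherwise $\hat\beta=\hat\beta^\pre$. This
is the extended estimator of \citet{SZ}. Its prediction risk is
\[
R_1=\sigma_1^2+\E\bigl[\|\Sigma_1^{1/2}(\hat\beta-\beta^*)\|^2
\bigm|X_\pre,X\bigr].
\]

\section{Main Results}\label{sec:main}

\subsection{Risk Decomposition}

Let $\Sigma_{1,-S\mid S}$ be the Schur complement of $\Sigma_{1,SS}$ in
$\Sigma_1$, and put
\[
z_i=\Sigma_{1,SS}^{-1/2}x_{i,S},\qquad
b=\Sigma_{1,SS}^{-1/2}(\Sigma_1\Delta)_S,\qquad
f=\Sigma_{1,-S\mid S}^{1/2}\Delta_{-S},\qquad \tau=\|f\|,
\]
with $\tau=0$ if $k=0$. Then $\|b\|^2+\tau^2=\Delta^\top\Sigma_1\Delta$.
Regressing $x_i^\top\Delta$ on $z_i$ gives
$x_i^\top\Delta=b^\top z_i+w_i$, where $z_i\sim\mathcal N(0,I_s)$ and
$w_i\sim\mathcal N(0,\tau^2)$ are independent given $\Delta$. By the normal
equations, the vector
$r:=\Sigma_{1,SS}^{1/2}(\hat\beta_S-\hat\beta^\pre_S)-b$ satisfies
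\begin{equation}\label{eq:r}
r=-b+\mathbf 1_{\Omega_\post}G^{-1}\sum_{i=1}^m\I_iz_i\varepsilon_i,
\qquad G:=\sum_{i=1}^m\I_iz_iz_i^\top,
\end{equation}
where $\mathbf 1_{\Omega_\post}G^{-1}$ is zero outside $\Omega_\post$. At a
test covariate, $x^\top(\hat\beta-\beta^*)=r^\top z-w$, which has mean square
$\|r\|^2+\tau^2$. With $\Var_{-S}=\E[\tau^2\mid X_\pre]$ and
$\bar r=\E[r\mid\Delta,X]$, it follows that
\begin{gather*}
\mathrm{ExcessRisk}:=R_1-\sigma_1^2-\Var_{-S}=\cV_1+\cV_2,\\
\cV_1:=\E\bigl[\|\bar r\|^2\bigm|X_\pre,X\bigr],\qquad
\cV_2:=\E\bigl[\|r-\bar r\|^2\bigm|X_\pre,X\bigr].
\end{gather*}
Changing the signs of $\Delta$ and all $\varepsilon_i$ changes the sign of
$r$, so $\E[r\mid X_\pre,X]=0$. Hence $\cV_1$ and $\cV_2$ are exactly the two
variance components of \citet{SZ}.

\subsection{A Single Risk Bound}

Define
\[
\omega^2=\sigma^2+\delta^2,\quad
p=\frac{\delta}{\sqrt{\omega^2+d/n}},\quad
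\kappa=\frac{\delta^2+k/n}{\omega^2+k/n},\quad
\zeta^2=1+\frac{d}{n\omega^2},\quad
\eta^2=\frac{s+\log m}{mp}.
\]
Here $p$ is the scale of the acceptance probability, $\kappa$ is the scale of
the fraction of the pre-training error that survives, and $\zeta^2$ bounds
the typical distortion of the accepted covariance. Let $g=g_k(n\omega^2)$,
where
\[
g_0(t)=1+t^{-1},\qquad g_1(t)=1+t^{-1/2},\qquad
g_2(t)=\log(e+t^{-1}),\qquad g_k(t)=1\quad(k\ge3).
\]
The leading terms and the remainders are
\[
B=\frac{s\kappa^2}{n},\qquad V=\frac{s\sigma^2\kappa g}{mp},\qquad
\Rem_1=\frac{\zeta d(s+\log m)}{mn},\qquad
\Rem_2=\zeta^2\eta^4\sigma^2\kappa.
\]

\begin{theorem}[Fine-Tuning Rate]\label{thm:main}
Let $c_1>0$ and let Assumption~\ref{ass} hold. Suppose that $n\ge Cd$,
$m\ge C$, and
\begin{equation}\label{eq:sample}
mp\ge\zeta^2(s+\log m)(\log m)^3.
\end{equation}
The following hold outside an event of probability at most
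$2e^{-cn}+m^{-c_1}$ determined by $(X_\pre,X)$.
\begin{enumerate}
\item[(i)] $\cV_2\asymp V$.
\item[(ii)] $cB-C(\Rem_1+\Rem_2)\le\cV_1\le C(B+\Rem_1+\Rem_2)$.
\item[(iii)] If $s=d$, then $\cV_1\asymp B$.
\item[(iv)] If $s=d$ or $m\kappa^2\ge C\zeta d(s+\log m)/s$, then
$\mathrm{ExcessRisk}\asymp B+V$.
\end{enumerate}
\end{theorem}

\subsection{Comparison Across Regimes}

Table~\ref{tab} evaluates our parameters in the four regimes of \citet{SZ}.
Substituting its entries in Theorem~\ref{thm:main} gives their statements, as
we check in Appendix~\ref{app:regimes}.

\begin{corollary}[Regimes I--IV]\label{cor}
Theorem~\ref{thm:main} implies the partial fine-tuning theorem, the full
fine-tuning theorem, and the leading rate corollary of
\citet[Section~3]{SZ} in each of the four regimes.
\end{corollary}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\caption{Orders of the parameters in the four regimes.}\label{tab}
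\begin{tabular}{llllll}
\toprule
Regime&Scales&$p$&$\zeta^2$&$\kappa$&$g$\\
\midrule
I&$\sqrt{d/n}\lesssim\delta$&$\min(1,\delta/\sigma)$&$1$&
$\min(1,\delta^2/\sigma^2)$&$1$\\
II&$\delta\lesssim\sqrt{d/n}\lesssim\sigma$&$\delta/\sigma$&$1$&
$(\delta^2+k/n)/\sigma^2$&$1$\\
III&$\delta\lesssim\sigma\lesssim\sqrt{d/n}$&$\delta/\sqrt{d/n}$&
$1+d/(n\sigma^2)$&$\delta^2/\sigma^2+k/(n\sigma^2+k)$&$g_k(n\sigma^2)$\\
IV&$\sigma\lesssim\delta\lesssim\sqrt{d/n}$&$\delta/\sqrt{d/n}$&
$d/(n\delta^2)$&$1$&$g_k(n\delta^2)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof Sketch of the Main Results}\label{sec:sketch}

\paragraph{Step 1: Linearize once.}
Fix $\Delta$. By~\eqref{eq:r}, post-training regresses $\varepsilon$ on $z$
among the accepted samples. The population coefficient of this regression is
$(1-\kappa_\Delta)b$ for a scalar $\kappa_\Delta\in(0,1)$. Let $W$ be its
residual, $H$ the accepted covariance of $z$, and $N$ the expected number of
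accepted samples. We write
\begin{equation}\label{eq:linear}
r=-\kappa_\Delta b+U+\rho,\qquad U:=(NH)^{-1}\sum_{i=1}^m\I_iz_iW_i.
\end{equation}
On $\Omega_\post$, the remainder $\rho$ is a product of two sampling errors.

\paragraph{Step 2: Analyze $\cV_2$.}
Given $X$, the total variance of $U$ is a sum of nonnegative scalars, one for
each covariate. A small-ball argument shows that its expectation has order
$\sigma^2\kappa_\Delta\tr(H^{-1})/N$, and Bernstein's inequality shows that
it is close to its expectation.

\paragraph{Step 3: Analyze $\cV_1$.}
The leading term is $\kappa_\Delta^2\|b\|^2$. The error is governed by the
conditional mean of $W$ given an accepted covariate, which is at most
$C(|w|+\kappa_\Delta|b^\top z|)$ in absolute value. The term $|w|$ produces
$\Rem_1$. Under full fine-tuning $w=0$, so the error carries the same factor
$\kappa_\Delta$ as the leading term and is negligible.

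\paragraph{Step 4: Average over $\Delta$.}
Averaging the two leading terms gives $B$ and $V$. The factor $g$ arises as
$1+\E(n\omega^2+\chi_k^2)^{-1}$. Steps~1--3 fail with probability at most a
large negative power of $m$, whereas all quantities involved have moments
polynomial in $m$. The failure event is therefore negligible for most $X$.

\section{Conclusion}\label{sec:conclusion}

Verified post-training is a misspecified least squares problem under the law
of an accepted sample, and one linearization of that problem yields the
rates of Sheen and Zhou in every regime. We have treated their main theorem,
which concerns one round of post-training; their separate results on
iterated training are outside our scope. We leave open whether the additional
sample condition for partial fine-tuning in Theorem~\ref{thm:main}(iv) can be
removed.

\begin{thebibliography}{99}

\bibitem[Boucheron et~al.(2013)]{BLM}
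Boucheron, S., Lugosi, G. and Massart, P. (2013).
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press.

\bibitem[Feng et~al.(2025)]{Feng}
Feng, Y., Dohmatob, E., Yang, P., Charton, F. and Kempe, J. (2025).
Beyond model collapse: Scaling up with synthesized data requires
verification. In \emph{ICLR}. arXiv:2406.07515.

\bibitem[Goldberger(1981)]{Goldberger}
Goldberger, A.~S. (1981). Linear regression after selection.
\emph{J. Econometrics} \textbf{15} 357--366.

\bibitem[Hsu et~al.(2014)]{HKZ}
Hsu, D., Kakade, S.~M. and Zhang, T. (2014). Random design analysis of ridge
regression. \emph{Found. Comput. Math.} \textbf{14} 569--600.

\bibitem[Kuchibhotla et~al.(2018)]{KBB}
Kuchibhotla, A.~K., Brown, L.~D. and Buja, A. (2018). Model-free study of
ordinary least squares linear regression. arXiv:1809.10538.

\bibitem[Lawley(1943)]{Lawley}
Lawley, D.~N. (1943). A note on Karl Pearson's selection formulae.
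\emph{Proc. Roy. Soc. Edinburgh Sect. A} \textbf{62} 28--30.

\bibitem[Mourtada(2022)]{Mourtada}
Mourtada, J. (2022). Exact minimax risk for linear least squares, and the
lower tail of sample covariance matrices. \emph{Ann. Statist.} \textbf{50}
2157--2178.

\bibitem[Pearson(1903)]{Pearson}
Pearson, K. (1903). On the influence of natural selection on the variability
and correlation of organs. \emph{Philos. Trans. Roy. Soc. A} \textbf{200}
1--66.

\bibitem[Sheen and Zhou(2026)]{SZ}
Sheen, H. and Zhou, H.~H. (2026). Statistical analysis of synthetic data with
verification: A linear regression framework. arXiv:2610.40254.

\bibitem[Shumailov et~al.(2024)]{Shumailov}
Shumailov, I., Shumaylov, Z., Zhao, Y., Papernot, N., Anderson, R. and
Gal, Y. (2024). AI models collapse when trained on recursively generated
data. \emph{Nature} \textbf{631} 755--759.

\bibitem[Vershynin(2012)]{Vershynin}
Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random
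matrices. In \emph{Compressed Sensing: Theory and Applications} 210--268.
Cambridge University Press.

\bibitem[White(1980)]{White}
White, H. (1980). Using least squares to approximate unknown regression
functions. \emph{Internat. Econom. Rev.} \textbf{21} 149--170.

\bibitem[Yi et~al.(2026)]{Yi}
Yi, B., Liu, Q., Cheng, Y. and Xu, H. (2026). Escaping model collapse via
synthetic data verification: Near-term improvements and long-term
convergence. In \emph{ICLR}. arXiv:2510.16657.

\end{thebibliography}

\appendix

\paragraph{Organization of the appendix.}
Appendix~\ref{app:tools} records the concentration bounds.
Appendices~\ref{app:population} and~\ref{app:empirical} treat one sample and
$m$ samples, respectively, for a fixed $\Delta$.
Appendix~\ref{app:average} averages over $\Delta$ and proves
Theorem~\ref{thm:main}. Appendix~\ref{app:regimes} proves
Corollary~\ref{cor}. The letter $j$ always denotes a positive integer.

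\section{Probability Tools}\label{app:tools}

\begin{lemma}[Bernstein inequality, {\citealp[Theorem~2.10]{BLM}}]
\label{lem:bernstein}
Let $Z_1,\dots,Z_m\ge0$ be independent, and let $v,h>0$ satisfy
$\sum_i\E Z_i^j\le(j!/2)vh^{j-2}$ for all $j\ge2$. For every $L>0$, we have
$|\sum_i(Z_i-\E Z_i)|\le\sqrt{2vL}+hL$ with probability at least $1-2e^{-L}$.
\end{lemma}

\begin{lemma}[Weighted second moments]\label{lem:weighted}
Let $(\alpha_i,v_i)$, $1\le i\le m$, be independent copies of
$(\alpha,v)\in[0,1]\times\R^D$. Suppose that
$\E[\alpha(u^\top v)^{2j}]\le q(C_0j)^j$ for all unit vectors $u$ and all
$j$. If $L>0$ and $mq\ge D+L$, then, with probability at least $1-2e^{-L}$,
\[
\Bigl\|\frac1{mq}\sum_{i=1}^m
\bigl(\alpha_iv_iv_i^\top-\E[\alpha vv^\top]\bigr)\Bigr\|
\le CC_0\sqrt{\frac{D+L}{mq}}.
\]
\end{lemma}

\begin{proof}
There is a set of at most $9^D$ unit vectors on which
$\max_u|u^\top Mu|\ge\|M\|/2$ for every symmetric $M$
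\citep[Lemmas~5.2 and~5.4]{Vershynin}. For each $u$ in this set,
$Z=\alpha(u^\top v)^2$ satisfies $\E Z^j\le q\,j!\,(eC_0)^j$. Apply
Lemma~\ref{lem:bernstein} with parameters $2mq(eC_0)^2$, $eC_0$, and
$L+D\log9$, and take a union bound.
\end{proof}

\section{Population Moments for Accepted Samples}\label{app:population}

In this appendix and the next, $\Delta$ is fixed and $b\ne0$, which holds
almost surely. Consider one sample and omit its index. Its error
$\xi=\varepsilon-b^\top z-w$ has variance
$\sigma_\xi^2=\sigma^2+\|b\|^2+\tau^2$. Let $p_\Delta=\Prob(\I=1)$, and let
$\Prob_A$ and $\E_A$ denote probability and expectation given $\I=1$.

\begin{lemma}[Accepted linear forms]\label{lem:forms}
We have $p_\Delta\asymp\delta/\sqrt{\omega^2+\|b\|^2+\tau^2}$ and
$\E_A\xi^2\asymp\min(\delta,\sigma_\xi)^2$. Every linear form $\ell$ in
$(x,\varepsilon)$ satisfies
\[
\E_A\ell^2\le\E\ell^2,\qquad
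\E_A\ell^{2j}\le(Cj\,\E_A\ell^2)^j,\qquad
\Prob_A(\ell^2<c\,\E_A\ell^2)\le\tfrac14.
\]
\end{lemma}

\begin{proof}
Let $h=\min(\delta,\sigma_\xi)$. Integrating the Gaussian density gives
$p_\Delta\asymp h/\sigma_\xi$, which is the first claim. Under $\Prob_A$ the
density of $\xi$ is therefore at most $C/h$, and this forces
$\E_A\xi^2\gtrsim h^2$. Conditioning on $|\xi|\le\delta$ decreases the
moments of $|\xi|$, so
$\E_A\xi^{2j}\le\min(\delta^{2j},\E\xi^{2j})\le(2jh^2)^j$.

Write $\ell=\alpha\xi+\ell_0$, where $\ell_0$ is Gaussian and independent of
$\xi$. Under $\Prob_A$ the two summands remain independent and centered, and
the law of $\ell_0$ is unchanged. Each summand satisfies the first two
inequalities, and hence so does $\ell$, by additivity of variances and
Minkowski's inequality. If $\ell\ne0$, one summand carries at least half of
$\E_A\ell^2$, so its density is at most $C(\E_A\ell^2)^{-1/2}$. Adding an
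independent variable preserves this bound, which gives the third inequality.
\end{proof}

Since $0<\E_A\xi^2<\sigma_\xi^2$, we may define $\gamma\in(0,\infty)$ by
$1/\E_A\xi^2=1/\sigma_\xi^2+1/\gamma^2$. Let $H=\E_A[zz^\top]$ and
\begin{equation}\label{eq:defs}
\kappa_\Delta=\frac{\tau^2+\gamma^2}{\sigma^2+\tau^2+\gamma^2},\qquad
\zeta_\Delta^2=1+\frac{\|b\|^2}{\sigma^2+\tau^2+\gamma^2},\qquad
W=\varepsilon-(1-\kappa_\Delta)b^\top z.
\end{equation}

\begin{lemma}[Population regression]\label{lem:regression}
The matrix $H$ has eigenvalue $\zeta_\Delta^{-2}$ in the direction $b$ and is
the identity on its orthogonal complement. Moreover, $\E_A[zW]=0$,
$\E_AW^2=\sigma^2\kappa_\Delta$, and
\begin{equation}\label{eq:scales}
\kappa_\Delta\asymp\frac{\delta^2+\tau^2}{\omega^2+\tau^2},\qquad
\zeta_\Delta^2\asymp1+\frac{\|b\|^2}{\omega^2+\tau^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu=\sigma_\xi^2+\gamma^2$, so that
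$\sigma_\xi^2-\E_A\xi^2=\sigma_\xi^4/\nu$. Decomposing two linear forms as in
the previous proof gives the selection formula
$\E_A[\ell\ell']=\E[\ell\ell']-\E[\ell\xi]\,\E[\ell'\xi]/\nu$. Thus
\[
H=I_s-bb^\top/\nu,\qquad \E_A[z\varepsilon]=\sigma^2b/\nu,\qquad
\E_A\varepsilon^2=\sigma^2-\sigma^4/\nu.
\]
This gives the spectrum of $H$ and
$(1-\kappa_\Delta)Hb=\sigma^2b/\nu$, so $\E_A[zW]=0$. Since
$\sigma^2+(1-\kappa_\Delta)\|b\|^2=(1-\kappa_\Delta)\nu$, we also obtain
$\E_AW^2=\E_A[\varepsilon W]=\sigma^2\kappa_\Delta$.

If $\delta\le\sigma_\xi/2$, then $\E_A\xi^2\le\sigma_\xi^2/4$, so
$\gamma^2\asymp\E_A\xi^2\asymp\delta^2$ and \eqref{eq:scales} follows.
Otherwise $\delta^2$ and $\gamma^2\ge\E_A\xi^2$ are both at least
$c\sigma_\xi^2$, and all four expressions in~\eqref{eq:scales} have order one.
\end{proof}

We now condition on the covariate. Let $P(x)=\Prob(\I=1\mid x)$. A centered
interval has the largest Gaussian mass among intervals of its length, so
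\begin{equation}\label{eq:p0}
P(x)\le p_0:=\Prob(|\varepsilon|\le\delta)\asymp\delta/\omega=p\zeta.
\end{equation}
Define
\begin{align*}
\bar W&=\E_A[W\mid x],&
K_\Delta^2&=\tau^2+\kappa_\Delta^2\|b\|^2/\zeta_\Delta^2,\\
T&=\|H^{-1}z\|^2\Var(\I W\mid x),&
\mu_\Delta&=\sigma^2\kappa_\Delta\tr(H^{-1}).
\end{align*}

\begin{lemma}[Conditional mean and variance]\label{lem:pointwise}
For every $x$,
\begin{align}
|\bar W|&\lesssim|w|+\kappa_\Delta|b^\top z|,\label{eq:mean}\\
\Var(\I W\mid x)&\gtrsim\E[\I\min(W^2,\sigma^2)\mid x].\label{eq:variance}
\end{align}
Consequently, for all $j$,
\begin{equation}\label{eq:moments}
\E_A\bar W^{2j}\le(CjK_\Delta^2)^j,\qquad
\E T\gtrsim p_\Delta\mu_\Delta,\qquad
\E T^j\le p_\Delta(Cj^2\mu_\Delta)^j.
\end{equation}
\end{lemma}

\begin{proof}
Let $a=b^\top z+w$. Given $x$ and acceptance, $-\xi=a-\varepsilon$ has
density proportional to $\exp(ay/\sigma^2-y^2/(2\sigma^2))$ on
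$[-\delta,\delta]$. Its mean $\psi(a)$ is odd in $a$. The derivative
$\psi'(a)$ is its variance divided by $\sigma^2$, and so lies in
$[0,\delta^2/\sigma^2]$. Also
$a-\psi(a)=\E[\varepsilon\mid|\varepsilon-a|\le\delta]\ge0$ for $a\ge0$.
Hence, by~\eqref{eq:scales},
\[
|\psi(a)|\le\min(1,\delta^2/\sigma^2)|a|\lesssim\kappa_\Delta|a|.
\]
Since $W=\xi+w+\kappa_\Delta b^\top z$ and $\kappa_\Delta\le1$, this
proves~\eqref{eq:mean}.

If $P(x)\le0.9$, then $(\E[\I W\mid x])^2\le0.9\,\E[\I W^2\mid x]$ by the
Cauchy--Schwarz inequality, and \eqref{eq:variance} follows. If $P(x)>0.9$,
then the interval of accepted values of $\varepsilon$ contains
$[-\sigma,\sigma]$, because $\Prob(\varepsilon>\sigma)>0.1$. On that interval
$\I W$ is $\varepsilon$ plus a function of $x$, so
\[
\Var(\I W\mid x)\ge\inf_{y\in\R}
\E\bigl[(\varepsilon-y)^2\mathbf 1\{|\varepsilon|\le\sigma\}\bigr]
\gtrsim\sigma^2.
\]
This proves~\eqref{eq:variance}.

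We deduce~\eqref{eq:moments} from Lemma~\ref{lem:forms}. The first bound
follows from~\eqref{eq:mean}, since $\E_Aw^2\le\tau^2$ and
$\E_A(b^\top z)^2=\|b\|^2/\zeta_\Delta^2$. For the second, let $\ell$ be a
coordinate of $H^{-1}z$. With $\Prob_A$-probability at least $1/2$, both
$\ell^2\ge c\,\E_A\ell^2$ and $W^2\ge c\sigma^2\kappa_\Delta$. Therefore
\[
\E[\ell^2\Var(\I W\mid x)]\gtrsim
p_\Delta\E_A[\ell^2\min(W^2,\sigma^2)]\gtrsim
p_\Delta\sigma^2\kappa_\Delta\E_A\ell^2.
\]
Now sum over the coordinates and use $\E_A\|H^{-1}z\|^2=\tr(H^{-1})$. For the
third bound, Jensen's inequality and the Cauchy--Schwarz inequality give
\[
\E T^j\le p_\Delta\E_A\bigl[\|H^{-1}z\|^{2j}W^{2j}\bigr]
\le p_\Delta\bigl(\E_A\|H^{-1}z\|^{4j}\;\E_AW^{4j}\bigr)^{1/2}.
\]
Here $\E_AW^{4j}\le(Cj\sigma^2\kappa_\Delta)^{2j}$, and Minkowski's
inequality for the sum of squared coordinates gives
$\E_A\|H^{-1}z\|^{4j}\le(Cj\tr(H^{-1}))^{2j}$.
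\end{proof}

\section{Empirical Mean and Variance Bounds}\label{app:empirical}

Let $N=mp_\Delta$, and define $U$ and $\rho$ by~\eqref{eq:linear}.
Substituting $\varepsilon_i=W_i+(1-\kappa_\Delta)b^\top z_i$
in~\eqref{eq:r} gives
\begin{equation}\label{eq:rho}
\rho=\bigl(\mathbf 1_{\Omega_\post}G^{-1}-(NH)^{-1}\bigr)
\sum_{i=1}^m\I_iz_iW_i-\mathbf 1_{\Omega_\post^{\mathrm c}}(1-\kappa_\Delta)b.
\end{equation}
Let $\hat\rho=\E[\rho\mid\Delta,X,\I_1,\dots,\I_m]$. The conditioning fixes
$G$ and $\Omega_\post$, so $\hat\rho$ is given by~\eqref{eq:rho} with
$\bar W_i$ in place of $W_i$. By independence of the generation noises,
\begin{align*}
\bar U&:=\E[U\mid\Delta,X]=(NH)^{-1}\sum_{i=1}^mP(x_i)z_i\bar W_i,\\
Q&:=\E\bigl[\|U-\bar U\|^2\bigm|\Delta,X\bigr]=N^{-2}\sum_{i=1}^mT_i.
\end{align*}
The leading terms for fixed $\Delta$ are
$B_\Delta=\kappa_\Delta^2\|b\|^2$ and $V_\Delta=\mu_\Delta/N$.

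\begin{proposition}[Bounds for a fixed pre-training error]\label{prop}
Let $L\ge\log m\ge1$ and $\eta_\Delta^2=(s+L)/N$. If
$N\ge C(s+L^3+\zeta_\Delta^2)$, then, with probability at least $1-7e^{-L}$
given $\Delta$,
\begin{equation}\label{eq:good}
\begin{aligned}
Q&\asymp V_\Delta,&\qquad
\|\rho\|^2&\lesssim\eta_\Delta^4\zeta_\Delta^2\sigma^2\kappa_\Delta,\\
\|\bar U\|^2&\lesssim p_0\eta_\Delta^2\zeta_\Delta^2K_\Delta^2,&
\|\hat\rho\|^2&\lesssim\eta_\Delta^4\zeta_\Delta^2K_\Delta^2.
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:forms}--\ref{lem:pointwise}, the vector
\[
v=\bigl(H^{-1/2}z,\ W/(\sigma\sqrt{\kappa_\Delta}),\ \bar W/K_\Delta\bigr)
\in\R^{s+2}
\]
satisfies $\E_A(u^\top v)^{2j}\le(Cj)^j$ for all unit vectors $u$. Also
$\E_A[z\bar W]=\E_A[zW]=0$. Apply Lemma~\ref{lem:weighted} with $\alpha=\I$
and $q=p_\Delta$, and read off the first $s$ rows. With
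$\hat G=H^{-1/2}GH^{-1/2}/N$, we obtain $\|\hat G-I_s\|\lesssim\eta_\Delta$
and
\[
\Bigl\|\frac{H^{-1/2}}N\sum_i\I_iz_iW_i\Bigr\|
\lesssim\eta_\Delta\sigma\sqrt{\kappa_\Delta},\qquad
\Bigl\|\frac{H^{-1/2}}N\sum_i\I_iz_i\bar W_i\Bigr\|
\lesssim\eta_\Delta K_\Delta.
\]
The condition on $N$ makes $\|\hat G-I_s\|\le1/2$. The smallest eigenvalue of
$\sum_i\I_ix_{i,S}x_{i,S}^\top$ is then at least
$c_\lambda N/(2\zeta_\Delta^2)\ge1$, so $\Omega_\post$ holds. The bounds on
$\rho$ and $\hat\rho$ follow from~\eqref{eq:rho}, because
\[
G^{-1}-(NH)^{-1}=H^{-1/2}(\hat G^{-1}-I_s)\frac{H^{-1/2}}N,\qquad
\|H^{-1/2}(\hat G^{-1}-I_s)\|\lesssim\zeta_\Delta\eta_\Delta.
\]

Next, delete the coordinate involving $W$ from $v$, so that $v$ depends only
on $x$. Apply Lemma~\ref{lem:weighted} with $\alpha=P(x)/p_0$ and
$q=p_\Delta/p_0$, as \eqref{eq:p0} permits. This gives
$\|H^{1/2}\bar U\|\lesssim\sqrt{p_0}\,\eta_\Delta K_\Delta$, and hence the
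bound on $\bar U$.

Finally, let $M=C_1L^2\mu_\Delta$ and $T_i'=\min(T_i,M)$, where $C_1$ is a
large constant. By~\eqref{eq:moments} with $j=\lceil2L\rceil$ and Markov's
inequality, $\Prob(T>M)\le e^{-2L}$. Thus $T_i'=T_i$ for all $i$, except with
probability $e^{-L}$. By~\eqref{eq:moments} again,
$0\le\E T-\E T'\le\E T^2/M\le\E T/2$, so $m\E T'\asymp N\mu_\Delta$.
Lemma~\ref{lem:bernstein}, with parameters $m\E T^2\lesssim N\mu_\Delta^2$
and $M$, gives
\[
\Bigl|\sum_iT_i'-m\E T'\Bigr|\lesssim\mu_\Delta\bigl(\sqrt{NL}+L^3\bigr).
\]
This deviation is at most $m\E T'/2$ when $N\ge CL^3$. Hence
$Q\asymp\mu_\Delta/N$. The failure probabilities sum to at most $7e^{-L}$.
\end{proof}

\section{Variance Components for the Realized Covariates}\label{app:average}

Apply Lemma~\ref{lem:weighted} to the $n$ rows of $X_\pre\Sigma^{-1/2}$, with
$\alpha=q=1$ and $L=cn$. For $n\ge Cd$, it shows that all eigenvalues of
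$X_\pre^\top X_\pre$ have order $n$, except with probability $2e^{-cn}$. We
condition on such an $X_\pre$ throughout this appendix. The linear map
$\Delta\mapsto(b,f)$ preserves norms up to constants, so $(b,f)$ is a
centered Gaussian vector whose covariance has all eigenvalues of order $1/n$.

\subsection{Pre-Training Error Moments}

Let $\Lambda=1+n\|b\|^2/s+n\tau^2/k$. Here and below, a ratio with
denominator $k$ is read as zero when $k=0$. Minkowski's inequality gives
$\E\Lambda^j\le(Cj)^j$. The function $y\mapsto y/(\sigma^2+y)$ is increasing,
and multiplying $y$ by a factor at least one multiplies its value by at most
that factor. Therefore Lemma~\ref{lem:forms} and~\eqref{eq:scales} give
\begin{equation}\label{eq:envelope}
\|b\|^2+\tau^2\le\frac{\Lambda d}n,\quad
p_\Delta\gtrsim\frac p{\sqrt\Lambda},\quad
\zeta_\Delta^2\lesssim\Lambda\zeta^2,\quad
\kappa_\Delta\lesssim\Lambda\kappa,\quad
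B_\Delta\lesssim\Lambda^3B.
\end{equation}

\begin{lemma}[Averages of the leading terms]\label{lem:average}
We have $\E B_\Delta\asymp B$ and $\E V_\Delta\asymp V$.
\end{lemma}

\begin{proof}
For small $c$, the moment generating function of $\chi_j^2$ gives
$\Prob(\chi_j^2<cj)\le(ec)^{j/2}\le1/4$ for all $j$. Hence, with probability
at least $1/2$, both $\|b\|^2\gtrsim s/n$ and $\tau^2\gtrsim k/n$. On this
event $\kappa_\Delta\gtrsim\kappa$ and $B_\Delta\gtrsim B$. Together
with~\eqref{eq:envelope}, this proves the first claim.

Let $Y=f^\top\Cov(f)^{-1}f$, and let $Y+Y'$ be the corresponding quadratic
form of $(b,f)$. Then $Y'$ is the squared norm of the standardized residual
of $b$ given $f$. Thus $Y\sim\chi_k^2$ and $Y'\sim\chi_s^2$ are independent,
with $Y=0$ if $k=0$. Moreover, $n\tau^2\asymp Y$ and
$n(\|b\|^2+\tau^2)\asymp Y+Y'$. With $t=n\omega^2$, \eqref{eq:scales} gives
$\zeta_\Delta^2\asymp(t+Y+Y')/(t+Y)$. Since
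$\tr(H^{-1})=s-1+\zeta_\Delta^2$, we obtain
\begin{equation}\label{eq:V}
V_\Delta\asymp\frac Vg\,F\Bigl(1+\frac{Y'/s}{t+Y}\Bigr),\qquad
F:=\frac{\kappa_\Delta}{\kappa}\sqrt{\frac{t+Y+Y'}{t+d}}.
\end{equation}
We have $\kappa_\Delta/\kappa\lesssim1+Y/k$, so
$F\lesssim(1+Y/k)^2(1+Y'/s)$. An increasing and a decreasing function of $Y$
have nonpositive covariance, and therefore
\[
\E V_\Delta\lesssim\frac Vg\Bigl(1+\E\frac1{t+Y}\Bigr).
\]
Conversely, $F\gtrsim1$ on $\{Y\ge ck,\ Y'\ge cs\}$, which has probability at
least $1/2$. These two facts prove the second claim when $k=0$. They also
prove it when $t\ge1$ or $k\ge3$, since then $g\asymp1$ and
$\E(t+Y)^{-1}\le1$.

It remains to treat $k\in\{1,2\}$ and $t<1$. The density of $Y$ has order
$y^{k/2-1}$ on $(0,2)$, so
\[
\E\frac{\mathbf 1\{t\le Y\le2\}}{t+Y}\asymp\int_t^2y^{k/2-2}\,dy\asymp g.
\]
The ranges $Y<t$ and $Y>2$ add at most $C(t^{k/2-1}+1)\lesssim g$, which
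gives the upper bound. On $\{Y\ge t,\ Y'\ge cs\}$ we have
$\kappa_\Delta\gtrsim1$ and, since $s\ge d/3$, also $F\gtrsim1$.
Restricting~\eqref{eq:V} to this event gives the lower bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\langle Z\rangle=\E[Z\mid X]$. Since $\Delta$ is independent of $X$,
we have $\langle Z\rangle=\E Z$ whenever $Z$ is a function of $\Delta$.
By~\eqref{eq:linear},
\[
\bar r=-\kappa_\Delta b+\bar U+\E[\hat\rho\mid\Delta,X],\qquad
r-\bar r=(U-\bar U)+\bigl(\rho-\E[\rho\mid\Delta,X]\bigr).
\]
Conditional expectation is an orthogonal projection. Thus
$\langle\|\hat\rho\|^2\rangle\le\langle\|\rho\|^2\rangle$, and the triangle
inequality gives
\begin{equation}\label{eq:triangle}
\begin{aligned}
\bigl|\cV_1^{1/2}-(\E B_\Delta)^{1/2}\bigr|
&\le\langle\|\bar U\|^2\rangle^{1/2}+\langle\|\hat\rho\|^2\rangle^{1/2},\\
\bigl|\cV_2^{1/2}-\langle Q\rangle^{1/2}\bigr|
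&\le\langle\|\rho\|^2\rangle^{1/2}.
\end{aligned}
\end{equation}

\paragraph{The exceptional event.}
Take $L=(2c_1+4C_G+20)\log m$, and let $\Omega$ be the event
that~\eqref{eq:good} holds. The moments of $\Lambda$ give
$\Prob(\Lambda>CL)\le e^{-L}$. If $\Lambda\le CL$, then \eqref{eq:sample}
and~\eqref{eq:envelope} give $N\gtrsim\zeta^2(s+L)L^{5/2}$ and
$\zeta_\Delta^2\lesssim L\zeta^2$, so Proposition~\ref{prop} applies for
$m\ge C$. Hence $\Prob(\Omega^{\mathrm c})\le8e^{-L}$.

A crude bound suffices on $\Omega^{\mathrm c}$. Condition~\eqref{eq:sample}
implies $s\zeta^2/p\le m$. By~\eqref{eq:defs}, \eqref{eq:envelope}, and the
definition of $\Omega_\post$,
\[
\|\mathbf 1_{\Omega_\post}G^{-1}\|\lesssim m^{C_G-1},\quad
\|(NH)^{-1}\|+\frac{V_\Delta}{\sigma^2}\lesssim\Lambda^{3/2},\quad
(1-\kappa_\Delta)\|b\|\le\sigma\zeta_\Delta\lesssim\sigma\sqrt{m\Lambda}.
\]
In particular, $|W_i|\lesssim|\varepsilon_i|+\sigma\sqrt{m\Lambda}\|z_i\|$,
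while $|\bar W_i|\lesssim|w_i|+\|b\|\|z_i\|$ by~\eqref{eq:mean}. For each
fixed $q$, the $L^q$ norm of $z_i$ is $O(\sqrt m)$, and those of $w_i$ and
$b$ are $O(\sqrt{d/n})$. Bounding each sum term by term with H\"older's
inequality yields
\[
\|U\|_{L^4}+\|\rho\|_{L^4}\lesssim m^{C_G+2}\sigma,\qquad
\|\bar U\|_{L^4}+\|\hat\rho\|_{L^4}\lesssim m^{C_G+2}\sqrt{d/n}.
\]
Since $Q\le\E[\|U\|^2\mid\Delta,X]$, the variable
\[
\Xi=\frac{Q+V_\Delta+\|\rho\|^2}{\sigma^2}
+\frac{\|\bar U\|^2+\|\hat\rho\|^2}{d/n}
\]
satisfies $\|\Xi\|_{L^2}\lesssim m^{2C_G+4}$. Markov's inequality and the
Cauchy--Schwarz inequality give
\[
\Prob\bigl(\langle\Xi\mathbf 1_{\Omega^{\mathrm c}}\rangle>m^{-5}\bigr)
\le Cm^{2C_G+9}e^{-L/2}=Cm^{-c_1-1}\le m^{-c_1}.
\]
From now on, fix $X$ with
$\langle\Xi\mathbf 1_{\Omega^{\mathrm c}}\rangle\le m^{-5}$. We may then
apply $\langle\cdot\rangle$ to both sides of the bounds in~\eqref{eq:good},
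at an additive cost of $C\sigma^2m^{-5}$ in the first row and
$C(d/n)m^{-5}$ in the second. Since
$\kappa\ge\delta^2/\omega^2\ge p^2\ge m^{-2}$, we have
\[
\min(V,\Rem_2)\ge\sigma^2m^{-2},\qquad \Rem_1\ge(d/n)m^{-1},\qquad
B\ge(s/n)m^{-4}.
\]
The additive costs are therefore absorbed in the estimates below. In each of
them we also use~\eqref{eq:envelope}, its consequence
$\eta_\Delta^2\lesssim\sqrt\Lambda\,\eta^2$, and the moments of $\Lambda$.

\paragraph{Proof of (i).}
The first row of~\eqref{eq:good} and Lemma~\ref{lem:average} give
$\langle Q\rangle\asymp V$ and $\langle\|\rho\|^2\rangle\lesssim\Rem_2$.
By~\eqref{eq:sample},
\begin{equation}\label{eq:rem2}
\frac{\Rem_2}V=\frac{\zeta^2\eta^2(s+\log m)}{sg}
\le\frac{1+\log m}{(\log m)^3}.
\end{equation}
For $m\ge C$, \eqref{eq:triangle} now gives $\cV_2\asymp V$.

\paragraph{Proof of (ii).}
By~\eqref{eq:defs}, $\zeta_\Delta^2\tau^2\le\tau^2+\|b\|^2$, and hence
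$\zeta_\Delta^2K_\Delta^2=\zeta_\Delta^2\tau^2+B_\Delta\le2\Lambda d/n$. By
\eqref{eq:good} and~\eqref{eq:p0},
$\langle\|\bar U\|^2\rangle\lesssim p_0\eta^2d/n\asymp\Rem_1$. We already
know that $\langle\|\hat\rho\|^2\rangle\lesssim\Rem_2$, so (ii) follows
from~\eqref{eq:triangle} and Lemma~\ref{lem:average}.

\paragraph{Proof of (iii).}
If $s=d$, then $\tau=0$ and
$\zeta_\Delta^2K_\Delta^2=B_\Delta\lesssim\Lambda^3B$. The second row
of~\eqref{eq:good} gives
\[
\langle\|\bar U\|^2+\|\hat\rho\|^2\rangle\lesssim(\eta^2+m^{-1})B
\lesssim B/(\log m)^3.
\]
For $m\ge C$, \eqref{eq:triangle} and Lemma~\ref{lem:average} give
$\cV_1\asymp B$.

\paragraph{Proof of (iv).}
If $s=d$, add (i) and (iii). Otherwise, the hypothesis says that
$\Rem_1\le B/C$, and \eqref{eq:rem2} makes $\Rem_2$ an arbitrarily small
multiple of $V$. Adding (i) and (ii) completes the proof. \qed

\section{Regime Specializations}\label{app:regimes}

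\begin{proof}[Proof of Corollary~\ref{cor}]
Constants here may also depend on those defining the regimes.
Table~\ref{tab} follows from $\omega\asymp\max(\sigma,\delta)$. The function
$y\mapsto y/(\sigma^2+y)$ is increasing and subadditive, so
$\kappa\asymp\min(1,\delta^2/\sigma^2)+k/(n\sigma^2+k)$. Consequently,
\[
B\asymp\frac sn\Bigl(\Bigl(\frac{k}{n\sigma^2+k}\Bigr)^2
+\min\bigl(1,(\delta/\sigma)^4\bigr)\Bigr),\qquad
V\asymp\frac{sg}{mp}\Bigl(\min(\delta^2,\sigma^2)
+\frac{\sigma^2k}{n\sigma^2+k}\Bigr).
\]
These are the leading terms of \citet{SZ}, whose function $g_{k,d}(y)$ is our
$g_k(d/y^2)$.

By Table~\ref{tab}, the sample condition in each of their eight theorems is
$mp\ge C\zeta^2(s+\log m)(\log m)^{7/2}$, up to the value of $C$. This
implies~\eqref{eq:sample}, so (i) and (iii) give the four full fine-tuning
theorems. In each regime, their remainder is at least a constant multiple of
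\[
\Rem_1+\frac{s\zeta^2\bigl(s+\zeta^2(\log m)^2\bigr)(\log m)^3\,
\sigma^2\kappa}{(mp)^2}.
\]
The last term is at least $\Rem_2/2$, because
$(s+\log m)^2\le2s(s+(\log m)^2)$. Thus (i) and (ii) give the four partial
fine-tuning theorems.

It remains to check that the extra hypothesis of each of their corollaries
implies that of (iv). Put $J=d(s+\log m)/s$. In Regimes~I and~II, the
hypotheses are $m\min(1,(\delta/\sigma)^4)\ge CJ$ and
$m\delta^2(\delta^2+k/n)/\sigma^4\ge CJ$. In both cases the left side is
$O(m\kappa^2)$ and $\zeta\asymp1$. In Regimes~III and~IV, dropping factors
that are at least one leaves $mp\kappa^2\ge CJ$. This suffices because
$p\zeta=\delta/\omega\le1$.
\end{proof}

\end{document}
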